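\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmP}{\mathrm{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\drift}{\mathrm{drift}}
\newcommand{\trn}{\mathrm{turn}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\AVar}{AVar}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{Replica Exchange in Linear Gaussian Inverse Problems;\\ Ill-Conditioning and the Limits of Likelihood Tempering}
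\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replica exchange lets Hamiltonian Monte Carlo borrow large moves from hot, well conditioned replicas. The tuning rules of Langmore et al.\ suggest that the cost of an effective sample is then polylogarithmic in the smallest posterior scale $\eps$, rather than of order $1/\eps$. This paper determines that cost for likelihood tempering of linear Gaussian inverse problems. The prior is whitened, the mass matrix is the identity, step sizes are stable, observables are bounded, and at least two directions are unobserved. In fixed dimension, with bounded standardized data, we give a formula in terms of the singular values that is sharp up to logarithmic factors. The lower bound holds for every annealing schedule and for non-reversible swaps. For rank $M$, the worst case of the optimal cost has exponent $1-1/G_M$ in $1/\eps$, where $G_M=1,2,3,5,7,11,16,23,\ldots$ grows like $3^{M/3}$. A bounded number of leapfrog steps, as the leapfrog heuristic prescribes, can square the optimal cost. One randomized choice, shared by all replicas, is optimal up to logarithms for every spectrum. A dimension-free lower bound is also given.
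\end{abstract}

\section{Introduction}
\label{sec:intro}

Accurate but incomplete measurements produce a posterior that is thin in some directions and as wide as the prior in others. Measure lengths in units of the prior, and call the thinnest scale $\eps$. Hamiltonian Monte Carlo (HMC) needs a step size of order $\eps$, so it takes of order $1/\eps$ leapfrog steps to cross the posterior.

\emph{Replica Exchange Monte Carlo} (REMC, or parallel tempering) appears to offer a way around this. When the likelihood is tempered, the hottest replica resembles the prior and is cheap to sample. Langmore, Dikovsky, Geraedts, Norgaard and von Behren \cite{Langmore21} introduce REMC to handle multi-modality, and they exploit this fact when tuning it. Their \emph{leapfrog heuristic} sets the number of leapfrog steps, for all replicas, from the scales of the hottest one. They observe that the resulting trajectories are far too short to cross the target, and that sampling is efficient nonetheless. Together with their estimate of the number of replicas, this suggests a cost polylogarithmic in $1/\eps$.

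We determine how much of this gain is available in their linear Gaussian model. We consider prior-whitened problems of rank $M$ in dimension $N\geq M+2$, and samplers with identity mass matrix and stable step sizes. Cost is the number of leapfrog steps per effective sample of the worst bounded observable of the target replica. The first three results below hold up to powers of $\log(1/\eps)$, for fixed $N$ and bounded standardized data.
\begin{enumerate}
\item The least possible cost is an explicit function of the singular values. So is the least cost for any prescribed number of leapfrog steps. Drawing that number from one dyadic distribution is optimal for every spectrum (theorem \ref{thm:main}).
\item The worst case over forward matrices of rank $M=1,2,3,4,5,6,\ldots$ is $1/\eps$ raised to the power $0,\frac12,\frac23,\frac45,\frac67,\frac{10}{11},\ldots$. Tempering always gains a power of $\eps$, but the guaranteed power decays like $3^{-M/3}$ (theorem \ref{thm:worst}).
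\item A bounded number of leapfrog steps is optimal if the nonzero singular values are comparable. With two distinct singular values it can square the optimal cost, and from rank four on it can cost more than $1/\eps$ (section \ref{sec:selecting}).
\item In any dimension, if $k\geq1$ posterior scales lie in $[s,1/10]$, the cost is at least $\min\{s/\eps,2^k\}/520$ (theorem \ref{thm:dimfree}).
\end{enumerate}

The closest earlier lower bounds are those of Woodard, Schmidler and Huber \cite{WoodardTorpid}. They show that tempering is slow when a narrow mode loses its mass at high temperature. We use the same idea, although our targets have one mode and the trap is created by the step size. The fact that HMC flux grows at most linearly with integration time appears in \cite{Mangoubi}. See \cite{MadrasZheng,WoodardRapid,Son,Rudzis} for spectral gap bounds for tempering, and \cite{Syed} for round trip rates under an assumption of efficient local exploration. See \cite{Chehab,Crucinio} for limitations of tempering along a deterministic schedule. See \cite{Beskos,Au} for untempered samplers at low noise. We know of no earlier work that identifies the low noise exponent of REMC for a general singular spectrum.

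Section \ref{sec:model} fixes the model and is needed throughout. Section \ref{sec:cost} states the cost formula and evaluates its worst case. Sections \ref{sec:lower} and \ref{sec:upper} prove the lower and upper bounds, and neither depends on the other. Section \ref{sec:selecting} returns to the leapfrog heuristic.

\section{Review of the model problem and its samplers}
\label{sec:model}

\subsection{Tempered Gaussian posteriors}

After prior-reparameterization \cite[section 4.2]{Langmore21}, the linear Gaussian problem is
\[
X\sim\calN(0,I_N),\qquad p(y\,|\,x)\propto e^{-V(x)},\qquad V(x)=\frac{\|Ax-y\|^2}{2\sigma^2}.
\]
Throughout, $A$ has rank $M$ with $1\leq M\leq N-2$, and singular values $\alpha_1\geq\cdots\geq\alpha_M>0$. Our samplers commute with rotations, so we may take $V(x)=\sum_{j\leq M}(\alpha_jx_j-y_j)^2/(2\sigma^2)$.

Tempering the likelihood at $T\in[1,\infty]$ gives the product density $\pi_T=\prod_j\pi_{j,T}$, where $\pi_{j,T}=\calN(\mu_j(T),s_j(T)^2)$ and
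\[
s_j(T)^2=\frac{T\sigma^2}{\alpha_j^2+T\sigma^2},\qquad \mu_j(T)=\frac{\alpha_jy_j}{\alpha_j^2+T\sigma^2}.
\]
For $j>M$, and for $T=\infty$, the factor is $\calN(0,1)$. Put
\[
s_j:=s_j(1),\qquad \eps:=s_1,\qquad L:=\log(1/\eps),
\]
and let $\eta$ be an upper bound for the standardized data $|y_j|/(\alpha_j^2+\sigma^2)^{1/2}$. If $y$ comes from the model, these are absolute values of standard normals. Direct calculation gives
\begin{gather}
2^{-1/2}\min\{1,\sqrt T s_j\}\leq s_j(T)\leq\min\{1,\sqrt Ts_j\},\label{eq:scales}\\
|\mu_j(T)-\mu_j(1)|\leq\eta\,s_j(T),\label{eq:means}\\
\pi_{j,U}\leq e^{\eta^2/2}\,\frac{s_j(T)}{s_j(U)}\,\pi_{j,T}\qquad\text{for }U\leq T.\label{eq:ratio}
\end{gather}
For \eqref{eq:ratio}, note that each term of $V$ is nonnegative, and that the normalizing constant of $\pi_{j,T}$ relative to the prior is $s_j(T)\exp\{-y_j^2/(2\alpha_j^2+2T\sigma^2)\}$.

The letter $C$ denotes constants depending only on $N$ and $\eta$. Except in theorem \ref{thm:dimfree}, we assume $L\geq3$. We write $a\lesssim b$ for $a\leq L^Cb$, and $a\asymp b$ for $b/C\leq a\leq Cb$.

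\subsection{Leapfrog integration of a Gaussian}

An HMC update draws momentum $\xi\sim\calN(0,I_N)$ and takes $\ell$ leapfrog steps of size $h$. It accepts the endpoint $x'$ with probability $\acc=\min\{1,e^{-\Delta H}\}$, where $\Delta H$ is the energy error \cite{Neal}. For a product target, the proposal acts on each coordinate separately and $\Delta H=\sum_j\Delta H_j$.

Consider a coordinate with law $\calN(\mu,s^2)$ and a \emph{stable} step size, $h\leq2s$. With $\theta=2\arcsin(h/2s)$, the standard formulas are
\begin{equation}
\label{eq:leapfrog}
\begin{gathered}
x_j'-\mu=c\,(x_j-\mu)+d\,\xi_j,\qquad c=\cos\ell\theta,\qquad d=h\,\frac{\sin\ell\theta}{\sin\theta},\\
\Delta H_j=\frac{h^2}{8s^4}\left[(x_j'-\mu)^2-(x_j-\mu)^2\right].
\end{gathered}
\end{equation}
Since $|\sin\ell\phi|\leq\ell|\sin\phi|$, we have
\begin{equation}
\label{eq:cd}
0\leq1-c\leq\min\Big\{\frac{\ell^2h^2}{2s^2},\frac{\ell h}{s}\Big\},\qquad |d|\leq\ell h,\qquad d^2\Big(1-\frac{h^2}{4s^2}\Big)=s^2(1-c^2).
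\end{equation}
By the last identity, if $x_j\sim\calN(\mu,s^2)$ then $x_j'$ is Gaussian with variance at least $s^2$.

\subsection{Replica exchange and its cost}
\label{sec:samplers}

By a \emph{sampler} we mean any scheme of the following form. It has temperatures $1=T_1<\cdots<T_R\leq\infty$ and state $(X_1,\ldots,X_R)$, started from $\Pi:=\pi_{T_1}\otimes\cdots\otimes\pi_{T_R}$. Each iteration has two steps.
\begin{enumerate}
\item \emph{Exploration.} Draw $(h_r,\ell_r)_{r\leq R}$ from a fixed joint law, independently of the past, with $\ell_r\geq1$ of finite mean and $0\leq h_r\leq2s_1(T_r)$. Apply one HMC update to each replica. A replica with $h_r=0$ stays put.
\item \emph{Communication.} Permute the $R$ states at random. The law of the permutation may depend on the iteration number, the $(h_r,\ell_r)$, and the values $V(X_r)$. For each value of the first two, it must preserve $\Pi$.
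\end{enumerate}
This covers the stochastic and deterministic even-odd schemes, swaps between distant replicas, and plain HMC ($R=1$).

As in \cite{Langmore21}, only the target samples $X_1^1,X_1^2,\ldots$ are kept. Define
\[
\AVar(f):=\liminf_{n\to\infty}\frac1n\Var\sum_{k=1}^nf(X_1^k),\qquad
\Cost:=\Big(\sum_{r=1}^R\E\,\ell_r\Big)\sup_{|f|\leq1}\AVar(f).
\]

\subsection{Existing predictions}
\label{sec:existing}

Without tempering, the cost assigned to HMC in \cite{Langmore19,Langmore21} is the condition number $\kappa=(\sum_{j\leq N}s_j^{-4})^{1/4}$. For fixed $N$ we have $\kappa\asymp1/\eps$.

With tempering, and assuming efficient local exploration, a round trip between the target and the hottest replica takes $O(1+\Lambda^2)$ HMC updates \cite{Syed}. Here $\Lambda$ is the communication barrier, estimated as $O(\sqrt M\,L)$ in \cite[section 5.2.2]{Langmore21}. The leapfrog heuristic \cite[section 5.3.4]{Langmore21} gives every replica
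\begin{equation}
\label{eq:heuristic}
\ell\approx\frac{\pi}{2}\,\frac{\lambda_{R,1}}{h_R\sqrt{1+\gamma}},
\end{equation}
where $\lambda_{R,1}$ is the largest scale of the hottest replica and $\gamma\geq0$ is the schedule inefficiency. If $T_R$ is of order $\eps^{-2}$ or more, all scales of that replica are of order one. In fixed dimension so is its tuned step size, and \eqref{eq:heuristic} stays bounded as $\eps\to0$. The predicted cost is then $O(L^2)$.

\section{The cost of tempering at low noise}
\label{sec:cost}

\subsection{A formula for every spectrum}

Heating widens all constrained directions by the same factor $\sqrt T$, until they reach the prior width. The step size follows the thinnest direction. A direction of intermediate width is therefore slow over a whole range of temperatures. A state that travels from cold to hot must either spread out in that direction, which takes many leapfrog steps, or stay concentrated in it, which is improbable.

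To quantify this, let $U\in[1,\infty]^M$ describe a box around the posterior mean with half-widths $s_j(U_j)$. Its mass at temperature $T$ is about
\[
B(U,T):=\prod_{j=1}^M\min\Big\{1,\frac{s_j(U_j)}{s_j(T)}\Big\}.
\]
Face $j$ of the box can be reached when $T\geq U_j$, by trajectories of length about $\ell s_1(T)$. For a law $\nu$ of $\ell$ with finite mean, define the escape rates
\begin{align*}
\Phi_\nu(U)&:=\sup_{j\leq M,\ T\geq U_j}B(U,T)\ \E_\nu\Big[\min\Big\{1,\frac{\ell s_1(T)}{s_j(U_j)}\Big\}^2\Big],\\
\Phi_*(U)&:=\sup_{j\leq M,\ T\geq U_j}B(U,T)\ \min\Big\{1,\frac{s_1(T)}{s_j(U_j)}\Big\},
\end{align*}
and put
\[
W_\nu:=\frac{\E_\nu\,\ell}{\inf_U\Phi_\nu(U)},\qquad W_*:=\frac1{\inf_U\Phi_*(U)}.
\]
We write $W_\ell$ when $\nu$ is the point mass at $\ell$. Choosing $j$ to minimize $U_j$, and $T=U_j$, gives $B=1$. Hence $\eps^2\leq\Phi_\nu\leq1$.

\begin{theorem}
\label{thm:main}
In the setting of section \ref{sec:model}, the following hold.
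\begin{enumerate}
\item[(a)] Every sampler has $\Cost\gtrsim W_*$. If every $\ell_r$ has law $\nu$, then $\Cost\gtrsim W_\nu$.
\item[(b)] For every $\nu$, there is a sampler with $O(L^3)$ replicas, sharing one $\ell\sim\nu$, such that $\Cost\lesssim W_\nu$. Its temperatures and step sizes depend on the problem only through $\eps$.
\item[(c)] Let $\nu_*$ give $\ell=2^i$ probability proportional to $2^{-i}$, for $0\leq i\leq\lceil\log_2(1/\eps)\rceil$. Then $W_{\nu_*}\lesssim W_*$.
\end{enumerate}
Thus the least cost of any sampler is $W_*$, up to a factor $L^C$.
\end{theorem}

Parts (a) and (b) are proved in sections \ref{sec:lower} and \ref{sec:upper}.

\begin{proof}[Proof of (c)]
We have $\E_{\nu_*}\ell\leq CL$. For $x\geq\eps$, the least $\ell=2^i$ with $\ell x\geq1$ has probability at least $\min\{1,x\}/4$. Since $s_1(T)/s_j(U_j)\geq\eps$, this gives $\Phi_{\nu_*}\geq\Phi_*/4$.
\end{proof}

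\subsection{The worst forward matrix of a given rank}
\label{sec:worst}

The formula is easiest to evaluate in terms of exponents. Write $s_j=\eps^{a_j}$, so that $1=a_1\geq\cdots\geq a_M>0$. Write $T=\eps^{-2t}$ and $U_j=\eps^{-2u_j}$, and truncate $t$ and $u_j$ at one. Let $I_j:=[u_j,a_j)$, which may be empty, and
\[
S(t):=\sum_{j=1}^M\big|I_j\cap[0,t]\big|.
\]
By \eqref{eq:scales}, we have $s_j(U_j)\asymp\eps^{|I_j|}$, $s_1(T)\asymp\eps^{1-t}$ and $B(U,T)\asymp\eps^{S(t)}$. Therefore $W_*\asymp\eps^{-\omega(a)}$, where
\begin{equation}
\label{eq:omega}
\omega(a):=\sup_{u\in[0,1]^M}\ \min_{j\leq M,\ u_j\leq t\leq1}\Big\{S(t)+\big(1-t-|I_j|\big)_+\Big\}.
\end{equation}

The worst case is governed by an integer sequence. Let
\[
G_M:=\max\big\{1+n_1+n_1n_2+n_1n_2n_3+\cdots\big\},
\]
the maximum being over nonnegative integers with $\sum_in_i\leq M-1$. Equivalently, $G_1=1$ and $G_M=\max_{1\leq n<M}(1+nG_{M-n})$.
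\begin{center}
\begin{tabular}{c|cccccccc}
$M$&1&2&3&4&5&6&7&8\\\hline
$G_M$&1&2&3&5&7&11&16&23\\
$1-1/G_M$&0&1/2&2/3&4/5&6/7&10/11&15/16&22/23
\end{tabular}
\end{center}
Positive integers with sum $m$ have product at most $3^{m/3}$. Hence $3^{\lfloor(M-1)/3\rfloor}\leq G_M\leq\sum_{m<M}3^{m/3}$, and $G_M$ grows like $3^{M/3}$.

\begin{theorem}
\label{thm:worst}
We have $\max_a\omega(a)=1-1/G_M$. Consequently, in the setting of section \ref{sec:model}, every problem of rank $M$ has a sampler with $\Cost\lesssim\eps^{-(1-1/G_M)}$. For each $\eps$, there is a forward matrix of rank $M$ for which every sampler has $\Cost\gtrsim\eps^{-(1-1/G_M)}$.
\end{theorem}

\begin{proof}
The consequences follow from theorem \ref{thm:main}, since every list of scales in $(0,1)$ is realized by some $A$.

We first construct the worst spectrum. Let positive $n_1,\ldots,n_g$ with sum $M-1$ attain $G_M$, and put $\delta=1/G_M$. Define
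\[
\tau_0=0,\qquad\tau_i-\tau_{i-1}=\delta\,n_1\cdots n_{i-1}\quad(1\leq i\leq g+1),
\]
so that $\tau_{g+1}=1$. Take $u_1=a_1=1$. For each $i\leq g$, let $n_i$ of the other intervals $I_j$ equal $[\tau_{i-1},\tau_i)$. Then $S(\tau_{i-1})=\tau_i-\delta$ for $1\leq i\leq g+1$.

If $t\in[\tau_{i-1},\tau_i)$ with $i\leq g$, then $S(t)\geq\tau_i-\delta+t-\tau_{i-1}$. Also, every $j$ with $u_j\leq t$ has $|I_j|\leq\tau_i-\tau_{i-1}$. The expression in braces in \eqref{eq:omega} is thus at least $1-\delta$. If $t\geq\tau_g$, then already $S(t)=1-\delta$. So $\omega(a)\geq1-1/G_M$.

Conversely, fix any $a$, $u$ and $\delta\in(0,1)$ for which the expression in braces is always at least $1-\delta$. Taking $j=1$ and $t=u_1$ shows that $S(u_1)\geq1-\delta$. Let $t^*\leq u_1$ be the first time at which $S=1-\delta$. Discard the empty intervals and those with $u_j\geq t^*$. This removes $I_1$ and leaves $S$ unchanged on $[0,t^*]$. At most $M-1$ intervals remain, with total length at least $1-\delta$.

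Each remaining interval has $S(u_j)<1-\delta$. The inequality at $t=u_j$ then reads $a_j\leq\delta+S(u_j)$. Lemma \ref{lem:intervals} gives $1\leq\delta+\sum_j|I_j|\leq\delta\,G_M$, as required.
\end{proof}

For example, a worst spectrum for $M=4$ has scales $\eps,\ \eps^{3/5},\ \eps^{1/5},\ \eps^{1/5}$.

\subsection{Many intermediate scales}

Ill-posed problems have many singular values between the largest one and the noise level. The next bound applies to them. It is proved in section \ref{sec:dimfree}.

\begin{theorem}
\label{thm:dimfree}
Suppose that $k\geq1$ of the scales $s_j$ lie in $[s,1/10]$. Then for all $N\geq M+2$ and all $y$, every sampler of section \ref{sec:samplers} has
\[
\Cost\geq\frac1{520}\min\Big\{\frac s\eps,\ 2^k\Big\}.
\]
\end{theorem}

For instance, let $\alpha_j=j^{-p}$ with $p>1/4$, and suppose $M\geq\sigma^{-1/p}$ and $N\leq\sigma^{-4}$. The number of scales in $[1/20,1/10]$ is of order $\sigma^{-1/p}$, while $\kappa=O(1/\sigma)$. For small $\sigma$, every sampler therefore costs at least $\kappa$ times a constant depending only on $p$.

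\section{Lower bounds from an unobserved angle}
\label{sec:lower}

A bottleneck does not by itself give a lower bound on the asymptotic variance of a non-reversible chain, since negative correlations may cancel positive ones. Here we use an observable whose correlations are nonnegative under every swapping scheme.

\subsection{Counting effective samples}

Write $x=(w,z)$, where $z=(x_{N-1},x_N)$ is unobserved. Let $\chi(w)\in[0,1]$ be a function with $\pi_1(\chi=1)\geq1/2$. For replica $r$, let $X=(w,z)\sim\pi_{T_r}$, and let $(w',z')$ be the HMC proposal. Define
\[
\drift_r:=\E\,\Big|\E\big[\acc\cdot(\chi(w')-\chi(w))\,\big|\,X,h_r,\ell_r\big]\Big|,\qquad
\trn_r:=\E\big[\chi(w')\,\rho(\ell_rh_r)\big],
\]
where $\rho(v):=8v^2\log(1+1/(4v^2))$. The function $\rho$ is increasing, and $\rho(v)\leq\min\{2,4v\}$.

\begin{lemma}
\label{lem:count}
For every sampler, $f(x)=\cos(2\arg z)$ satisfies
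\[
\AVar(f)\geq\frac1{8\sum_r(\drift_r+\trn_r)}.
\]
If $\ell_rh_r\leq\sqrt2$ always holds, the same bound is true for $f(x)=x_N$.
\end{lemma}

\begin{proof}
Follow each state through the permutations, and call it a \emph{walker}.

\emph{Step 1: the angles.} By \eqref{eq:leapfrog}, $z'=cz+d\xi$ with $\xi\sim\calN(0,I_2)$. The law of $|z'|$ depends on $z$ only through $|z|$. Given both moduli, the angle $\vartheta$ from $z$ to $z'$ has density proportional to $e^{\beta\cos\vartheta}$, where $\beta=c|z||z'|/d^2$. Hence, in terms of modified Bessel functions,
\[
\varrho:=\E\big[e^{2i\vartheta}\,\big|\,|z|,|z'|\big]=\mathrm I_2(|\beta|)/\mathrm I_0(|\beta|)\in[0,1].
\]
If $d=0$, then $z'=\pm z$ and $\varrho=1$.

Neither the energy errors nor the permutations involve $\arg z$. We may therefore generate the whole run except the angles first. Given this reduced run, the initial angles are independent and uniform. The increments at accepted updates are independent, with the laws just described.

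We claim that
\begin{equation}
\label{eq:mark}
\E[1-\varrho\,|\,h,\ell]\leq\rho(\ell h).
\end{equation}
This is trivial for $\ell h>1$, because $\rho(1)>1$. Otherwise \eqref{eq:cd} gives $c\geq1/2$, so $\sin^2\vartheta\leq\min\{1,4\ell^2h^2|\xi|^2/|z|^2\}$. Now use $1-\cos2\vartheta=2\sin^2\vartheta$ and $\rmP[|\xi|^2/|z|^2>t]=1/(1+t)$.

\emph{Step 2: segments.} Mark each accepted update independently with probability $1-\varrho$. The marks cut the times $0,\ldots,n$ of each walker into \emph{segments}, a mark at update $k$ starting a new segment at time $k$.

Given the reduced run, $f(X_1^k)$ has mean zero. The covariance of $f(X_1^k)$ and $f(X_1^m)$ vanishes if different walkers are involved. Otherwise it is half the product of the $\varrho$ over that walker's intervening accepted updates. In both cases it is half the probability that the two samples belong to one segment. Thus
\[
\Var\sum_{k=1}^nf(X_1^k)=\frac12\,\E\sum_{\text{segments}}(\text{number of target samples in the segment})^2.
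\]
Let $Z$ be the number of segments that meet $\{\chi=1\}$. On average, these contain at least $n/2$ target samples. By Cauchy--Schwarz,
\begin{equation}
\label{eq:varZ}
\Var\sum_{k=1}^nf(X_1^k)\geq\frac{n^2}{8\,\E Z}.
\end{equation}

\emph{Step 3: bounding $Z$.} Fix a walker, and let $\chi_k$ be its value of $\chi$ at time $k$. Let $J_k$ indicate that its current segment has not met $\{\chi=1\}$ up to and including time $k$. Let $Z_k$ indicate that the first meeting is at time $k$, and let $m_k$ indicate a mark at update $k$. Then $Z_0+J_0\chi_0\leq1$, and for $k\geq1$,
\[
Z_k+J_k\chi_k=\chi_k\max\{J_{k-1},m_k\}\leq J_{k-1}\chi_{k-1}+J_{k-1}(\chi_k-\chi_{k-1})+m_k\chi_k.
\]
Sum over $k$ and over walkers. The terms $J_k\chi_k$ telescope. Before each exploration step the state has law $\Pi$, and $J_{k-1}$ is determined by the past. Under that law, $w'$ is independent of $(z,z')$ given $(h_r,\ell_r)$. Using \eqref{eq:mark},
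\[
\E Z\leq R+n\sum_r(\drift_r+\trn_r).
\]
With \eqref{eq:varZ}, this proves the first statement.

If $\ell h\leq\sqrt2$, then $c\geq0$. For $f=x_N=|z|\sin(\arg z)$, repeat the argument with $\varrho$ replaced by the conditional mean of $e^{i\vartheta}$. This is $\mathrm I_1(\beta)/\mathrm I_0(\beta)\in[\varrho,1]$, so \eqref{eq:mark} remains true. Each target sample now counts with weight $|z|$. This weight is independent of $\chi$ under $\pi_1$ and has mean greater than one, so \eqref{eq:varZ} remains true as well.
\end{proof}

\subsection{Escape from a box}
\label{sec:box}

\begin{proof}[Proof of theorem \ref{thm:main}(a)]
Fix $U$, and put $K=\{j:U_j<\infty\}$ and $b_j=s_j(U_j)$. Choose $1\leq Q\leq C\sqrt L$ with $\rmP[|\calN(0,1)|>Q]\leq\eps^2/(2M)$. Let $g:\R\to[0,1]$ equal one on $[-Q-\eta,Q+\eta]$, vanish at distance more than one from this interval, and have first and second derivatives bounded by $C$. Set
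\[
\chi(w)=\prod_{j\in K}g_j(x_j),\qquad g_j(x):=g\Big(\frac{x-\mu_j(1)}{b_j}\Big).
\]
Since $b_j\geq s_j$, we have $\pi_1(\chi=1)\geq1/2$.

Consider a replica at temperature $T$, and condition on its $(h,\ell)$. Both $x_j$ and $x_j'$ are Gaussian with standard deviation at least $s_j(T)$. Hence $\E g_j(x_j)$ and $\E g_j(x_j')$ are $\lesssim B_j:=\min\{1,b_j/s_j(T)\}$. Note that $\prod_{j\in K}B_j=B(U,T)$. Since $h\leq2s_1(T)$ and $\ell s_1(T)\geq\eps$,
\begin{equation}
\label{eq:turn}
\trn\lesssim B(U,T)\min\{1,\ell s_1(T)\}^2.
\end{equation}

For the drift, write
\[
\chi(w')-\chi(w)=\sum_{j\in K}\big(g_j(x_j')-g_j(x_j)\big)\Gamma_j,\qquad
\Gamma_j:=\prod_{i\in K,\,i<j}g_i(x_i')\prod_{i\in K,\,i>j}g_i(x_i).
\]
Here $\Gamma_j$ is independent of $(x_j,\xi_j)$, and $\E\Gamma_j\lesssim B(U,T)/B_j$. With $\E_{\xi_j}$ denoting the average over $\xi_j$ alone,
\[
\drift\leq\sum_{j\in K}D_j,\qquad D_j:=\E\Big[\Gamma_j\,\big|\E_{\xi_j}\big[\acc\cdot(g_j(x_j')-g_j(x_j))\big]\big|\Big].
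\]
Put $v=\ell h/b_j$, $s=s_j(T)$ and $\mu=\mu_j(T)$. There are three cases.

\emph{Case $T<U_j$.} Then $s\leq b_j$. By \eqref{eq:means}, $g_j=1$ within distance $Qs$ of $\mu$. The states before and after the Metropolis step both have law $\pi_T$, so $D_j\leq\eps^2$.

\emph{Case $T\geq U_j$ and $v\geq1$.} Bounding the difference by the sum gives $D_j\lesssim B(U,T)$.

\emph{Case $T\geq U_j$ and $v<1$.} Now $s\geq b_j$. At a price of $\eps^2$, restrict to $|x_j-\mu|\leq Qs$ and $|\xi_j|\leq Q$. By \eqref{eq:leapfrog} and \eqref{eq:cd},
\[
|x_j'-x_j-d\xi_j|\leq Qv^2b_j,\qquad |x_j'-x_j|\leq2Qvb_j,\qquad|\Delta H_j|\leq4Q^2v.
\]
The difference $g_j(x_j')-g_j(x_j)$ is therefore $O(Qv)$. By Taylor's theorem, it is a term linear in $\xi_j$ plus $O(Q^2v^2)$. It vanishes unless $x_j$ lies in a fixed interval of length $CQb_j$, an event of probability $\lesssim B_j$.

Let $\acc_0$ be the acceptance probability with $\Delta H_j$ omitted. It does not depend on $\xi_j$, and $|\acc-\acc_0|\leq|\Delta H_j|$. Replacing $\acc$ by $\acc_0$ changes the integrand by $O(Q^3v^2)$. The linear term then averages to zero, because the range of $\xi_j$ is symmetric. Hence $D_j\lesssim B(U,T)v^2+\eps^2$.

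Combining the cases with \eqref{eq:turn},
\[
\drift+\trn\lesssim\eps^2+B(U,T)\min\{1,\ell s_1(T)\}^2+\sum_{j\in K:\,U_j\leq T}B(U,T)\min\Big\{1,\frac{\ell s_1(T)}{b_j}\Big\}^2.
\]
Average over the law $\nu_r$ of $\ell_r$. Each term on the right is then at most $\Phi_{\nu_r}(U)$. For the second term, use the index $j$ minimizing $U_j$ and the temperature $\max\{T,U_j\}$, at which $B$ has the same value as at $T$.

Lemma \ref{lem:count} now gives
\[
\Cost\gtrsim\frac{\sum_r\E\,\ell_r}{\sum_r\Phi_{\nu_r}(U)}.
\]
Since $U$ was arbitrary, this proves the bound $W_\nu$ when all $\nu_r=\nu$. In general, $\min\{1,\ell x\}^2\leq\ell\min\{1,x\}$ shows that $\Phi_{\nu_r}\leq(\E\,\ell_r)\Phi_*$, which proves the bound $W_*$.
\end{proof}

\subsection{Escape from an ellipsoid}
\label{sec:dimfree}

\begin{proof}[Proof of theorem \ref{thm:dimfree}]
Let $K$ index the $k$ scales, and put $\|w\|_K^2=k^{-1}\sum_{j\in K}(x_j-\mu_j(1))^2/s_j^2$. Let $\chi=1$ for $\|w\|_K\leq\sqrt2$ and $\chi=0$ for $\|w\|_K\geq2$, and interpolate linearly. The slope is less than two in absolute value. Markov's inequality gives $\pi_1(\chi=1)\geq1/2$.

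Suppose $T_r\geq100$. By \eqref{eq:scales}, both $x_j/s_j$ and $x_j'/s_j$ have variance at least $50$ for $j\in K$. A ball of radius $2\sqrt k$ in $\R^k$ has volume at most $(8\pi e)^{k/2}$. Hence $\E\chi(w)$ and $\E\chi(w')$ are at most $(4e/50)^{k/2}\leq2^{-k}$, and $\drift_r+\trn_r\leq4\cdot2^{-k}$.

Suppose $T_r<100$, so that $h_r\leq20\eps$. By \eqref{eq:cd}, $\E[(x_j'-x_j)^2\,|\,h,\ell]\leq2\ell^2h^2$. Hence $\drift_r\leq2\sqrt2\,\E[\ell_rh_r]/s$. Also $\trn_r\leq4\,\E[\ell_rh_r]$. As $s\leq1/10$, the sum is at most $65\,(\eps/s)\,\E\,\ell_r$.

In both cases $\drift_r+\trn_r\leq65\max\{\eps/s,2^{-k}\}\,\E\,\ell_r$, and lemma \ref{lem:count} finishes the proof.
\end{proof}

\section{A sampler that attains the lower bound}
\label{sec:upper}

Here we prove theorem \ref{thm:main}(b). The proof uses the path method \cite{DiaconisStroock}, with one state carried along the schedule by adjacent swaps as in \cite{MadrasZheng,WoodardRapid}. The main task is to turn a way out of every box into a single path.

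\subsection{Description of the sampler}

Let $q=\lceil L\rceil$, $R=2q^3+1$ and $T_r=e^{(r-1)/q^2}$. Then $T_R\geq\eps^{-2}$, so every $s_j(T_R)\geq2^{-1/2}$. Each iteration draws $\ell\sim\nu$ and makes at most one move. Each of the following $2R-1$ moves has probability $1/(4R)$:
\begin{itemize}
\item an HMC update of one replica $r$, with $h_r$ uniform on $[0,s_1(T_r)/\sqrt q\,]$;
\item a Metropolis swap of one pair $(r,r+1)$.
\end{itemize}
This is a sampler in the sense of section \ref{sec:samplers}, and is charged $R\ell$ leapfrog steps per iteration. Its kernel $\calP$ is reversible. It holds with probability at least $1/2$, so it is positive semi-definite. The random step size serves to avoid resonances \cite{Mackenzie,Apers}.

In this section and in appendices \ref{app:connect} and \ref{app:ratio}, temperatures on the schedule are named by their indices $t\in\{1,\ldots,R\}$. Thus $s_j(t)$ means $s_j(T_t)$, and likewise for $\mu_j(t)$, $\pi_t$, $\pi_{j,t}$ and $B(u,t)$. Put $\Phi:=\inf_U\Phi_\nu(U)$.

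\subsection{One walker with ideal updates}

The \emph{ideal update} at level $t$ is \eqref{eq:leapfrog} with $d$ replaced by $s\sqrt{1-c^2}$ in every coordinate, and with no rejection. It preserves $\pi_t$. Let $\calD_t(g):=\E(g(X')-g(X))^2$, where $X\sim\pi_t$ and $X'$ is its ideal update.

Let $\hat g_n$ be the coefficients of $g$ in the orthonormal Hermite basis of $L^2(\pi_t)$. Given $(h,\ell)$, this basis diagonalizes the ideal update, with eigenvalues $\prod_jc_j^{n_j}$. We claim that for every $j\leq N$,
\begin{equation}
\label{eq:hermite}
\calD_t(g)\geq2\sum_n\hat g_n^2\,\E\big[1-|c_j|^{n_j}\big]\geq\frac1{Cq}\sum_n\hat g_n^2\ \E_\nu\min\Big\{1,\frac{n_j\ell^2s_1(t)^2}{s_j(t)^2}\Big\}.
\end{equation}
Indeed, given $\ell$, the angle $\ell\theta_j$ has density within a factor two of uniform on an interval $[0,\Theta]$, with $\Theta\geq\ell s_1(t)/(\sqrt q\,s_j(t))$. So $|\sin\ell\theta_j|\geq\min\{1,\Theta\}/C$ with probability at least $1/C$. Finally, $|c_j|^{n_j}\leq\exp\{-n_j\sin^2(\ell\theta_j)/2\}$.

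For a bounded function $f(x,t)$ of a state and a level, define
\[
\calE_1(f):=\sum_{t\leq R}\calD_t(f(\cdot,t))+\sum_{t<R}\int\big(f(x,t)-f(x,t+1)\big)^2\min\{\pi_t(x),\pi_{t+1}(x)\}\dd x.
\]

\begin{proposition}
\label{prop:walker}
For every level $t$, $\Var_{\pi_t}f(\cdot,t)\lesssim\calE_1(f)/\Phi$.
\end{proposition}

\begin{proof}
We allow each coordinate to lag behind the temperature. A \emph{node} is a pair $(u,t)$ with $u\in\{1,\ldots,R\}^M$ and all $u_j\leq t$. It carries the density
\[
m_u:=\pi_{1,u_1}\otimes\cdots\otimes\pi_{M,u_M}\otimes\calN(0,I_{N-M}).
\]
By \eqref{eq:ratio}, $m_u\leq C\pi_t/B(u,t)$. Nodes are joined by two kinds of undirected edge:
\begin{align*}
(u,t)&\leftrightarrow(u,t+1),&&\text{with capacity }B(u,t+1),\\
(u,t)&\leftrightarrow(u+e_j,t)\quad\text{for }u_j<t,&&\text{with capacity }B(u,t)\,\psi_j(u_j,t),
\end{align*}
where $\psi_j(u_j,t):=\E_\nu[\min\{1,\ell s_1(t)/s_j(u_j)\}^2]$.

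\emph{Step 1: crossing an edge.} We show that each edge $(u,t)\leftrightarrow(u',t')$ has a coupling of $X\sim m_u$ and $X'\sim m_{u'}$ with
\begin{equation}
\label{eq:edge}
\E\big(f(X,t)-f(X',t')\big)^2\lesssim\calE_1(f)/\text{capacity}.
\end{equation}
For the first kind, take $X'=X$ and use $m_u\leq C\min\{\pi_t,\pi_{t+1}\}/B(u,t+1)$.

For the second kind, redraw coordinate $j$ independently from $\tilde\pi:=\pi_{j,u_j+1}$. Fix the other coordinates, and let $g$ be $f(\cdot,t)$ as a function of $x_j$. Since $\pi_{j,u_j}\leq C\tilde\pi$, the conditional mean squared difference is at most $C\Var_{\tilde\pi}g$.

Put $b=s_j(u_j+1)\asymp s_j(u_j)$ and $s=s_j(t)$, so that $\tilde\pi\leq C(s/b)\pi_{j,t}$. Fix $\ell$ and put $D=\ell s_1(t)$. Expand $g$ in the Hermite basis of $\pi_{j,t}$, and split it as $g_0+g_1$, where $g_0$ collects the degrees $n\leq s^2/D^2$. The Poincar\'e inequality for the Gaussian $\tilde\pi$ gives
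\[
\Var_{\tilde\pi}g\leq2b^2\!\int(g_0')^2\dd\tilde\pi+2\!\int g_1^2\dd\tilde\pi
\leq C\,\frac sb\,\max\Big\{1,\frac bD\Big\}^2\sum_n\hat g_n^2\min\Big\{1,\frac{nD^2}{s^2}\Big\}.
\]
Multiply by $\min\{1,D/b\}^2$ and average over $\ell\sim\nu$. Then integrate the other coordinates, using \eqref{eq:ratio} to replace their law by that under $\pi_t$. By \eqref{eq:hermite}, the result is \eqref{eq:edge}.

\emph{Step 2: every box has an exit.} We show that, with $\tau=\Phi/C$,
\begin{equation}
\label{eq:exit}
\text{for each }u\neq R\one\text{ there are }j\text{ and }t>u_j\text{ with }B(u,t)\,\psi_j(u_j,t)\geq\tau.
\end{equation}
Here $\one=(1,\ldots,1)$, and $(u,t)$ need not be a node. Take $U_i=T_{u_i}$, and choose $(j,T)$ with value at least $\Phi/2$ in the definition of $\Phi_\nu(U)$. If $u_j=R$, replace $j$ by any $i$ with $u_i<R$. This loses at most a factor two, since $s_i(U_i)\leq\sqrt2\,s_j(T_R)$. Next replace $T$ by the first schedule temperature strictly above it, or by $T_R$ if there is none. This changes each $s_i(T)$ by a factor at most $\sqrt2$, and \eqref{eq:exit} follows.

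\emph{Step 3: the path.} By \eqref{eq:exit} and lemma \ref{lem:connect}, the node $(t\one,t)$ is joined to $(R\one,R)$ by edges of capacity at least $\tau$. A simple path has at most $R^{M+1}\lesssim1$ edges. Gluing the couplings and using Minkowski's inequality, we obtain $X\sim\pi_t$ and $Y\sim\pi_R$ with
\[
\E\big(f(X,t)-f(Y,R)\big)^2\lesssim\calE_1(f)/\Phi.
\]
At level $R$ all scales are comparable, so \eqref{eq:hermite} gives $\Var f(Y,R)\lesssim\calE_1(f)$. The proposition follows.
\end{proof}

\subsection{All replicas with leapfrog updates}

Let $\calE(F):=\langle F,(I-\calP)F\rangle_\Pi$ be the Dirichlet form of the actual sampler. We first show that
\begin{equation}
\label{eq:nash}
(\Var_\Pi F)^{3/2}\leq K\,\calE(F)\quad\text{whenever }|F|\leq1,\qquad\text{with }K\lesssim1/\Phi.
\end{equation}

Given a list $\zeta$ of $R-1$ states, insert $x$ at position $t$ and write
\[
F_\zeta(x,t):=F(\zeta_1,\ldots,\zeta_{t-1},x,\zeta_t,\ldots,\zeta_{R-1}),\qquad
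\Pi_t(\zeta):=\prod_{i<t}\pi_i(\zeta_i)\prod_{i\geq t}\pi_{i+1}(\zeta_i).
\]
This configuration has density $\pi_t(x)\Pi_t(\zeta)$. The swap $(t,t+1)$ changes $t$ to $t+1$ and leaves $x$ and $\zeta$ alone. The Efron--Stein inequality and proposition \ref{prop:walker} give
\[
\Var_\Pi F\leq\sum_{k=1}^R\int\Var_{\pi_k}F_\zeta(\cdot,k)\dd\Pi_k(\zeta)\lesssim\frac1\Phi\sum_{k=1}^R\int\calE_1(F_\zeta)\dd\Pi_k(\zeta).
\]
The last sum has fewer than $2R^2$ terms of the form $\int G\dd P$. In each, $G\in[0,4]$ is the squared change of $F$ under one move, and $P$ has mass at most one.

The same move contributes $(8R)^{-1}\int G\dd P'$ to $\calE(F)$, where $P'$ is the stationary measure of its accepted proposals. Lemma \ref{lem:ratio} shows that $\int(\mathrm dP/\mathrm dP')^{q-1}\dd P\leq C^q$. By H\"older's inequality,
\[
\int G\dd P\leq\Big(\int G\dd P'\Big)^{1-1/q}\Big(4\int\Big(\frac{\mathrm dP}{\mathrm dP'}\Big)^{q-1}\dd P\Big)^{1/q}\lesssim\calE(F)^{1-1/q}.
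\]
Since $\Phi^{-1/q}\leq\eps^{-2/q}\leq e^2$, we get $\Var_\Pi F\lesssim(\calE(F)/\Phi)^{1-1/q}$. As $\Var_\Pi F\leq1$ and $q/(q-1)\leq3/2$, this proves \eqref{eq:nash}.

\begin{proof}[Proof of theorem \ref{thm:main}(b)]
We use the usual argument for inequalities of this type \cite{Liggett}. Let $F=f(X_1)$ with $|f|\leq1$, and put $v_n=\Var_\Pi(\calP^nF)$. Since $\calP$ is positive semi-definite,
\[
v_n-v_{n+1}\geq\calE(\calP^nF)\geq v_n^{3/2}/K.
\]
Hence $v_n\leq2K(\sqrt{v_n}-\sqrt{v_{n+1}})$, and $\sum_nv_n\leq2K$. The autocovariances at lags $2n$ and $2n+1$ are at most $v_n$. Thus $\AVar(f)\leq8K$, and $\Cost\leq8KR\,\E_\nu\ell\lesssim W_\nu$.
\end{proof}

\section{Selecting the number of leapfrog steps}
\label{sec:selecting}

The cost formula shows when a bounded $\ell$, as in \eqref{eq:heuristic}, is a good choice.

\subsection{Comparable singular values}

We have $s_1(T)/s_j(T)\geq\alpha_M/\alpha_1$ for all $T$ and all $j\leq M$. Taking $j$ to minimize $U_j$, and $T=U_j$, gives
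\[
W_\ell\leq\ell\,(\alpha_1/\alpha_M)^2.
\]
If the nonzero singular values are comparable, a bounded $\ell$ therefore achieves polylogarithmic cost. This confirms the prediction of section \ref{sec:existing} up to logarithms, with no assumption of efficient local exploration. The toy model on which \cite{Langmore21} tests the heuristic likewise has modes of equal width in all constrained directions.

\subsection{Two distinct singular values}

One intermediate scale is enough to change the conclusion.

\begin{proposition}
\label{prop:two}
Suppose $M\geq3$ and $s_2=\cdots=s_M=s$. Then
\[
W_*\asymp\min\Big\{\frac s\eps,\ s^{-(M-1)}\Big\},\qquad
W_\ell\asymp\ell\,\min\Big\{\max\Big\{1,\frac s{\ell\eps}\Big\}^2,\ s^{-(M-1)}\Big\}.
\]
\end{proposition}

\begin{proof}
Write $s=\eps^a$ and $\ell=\eps^{-\lambda}$. The exponent of $W_\ell/\ell$ is given by \eqref{eq:omega} with the second term replaced by $m(1-\lambda-t-|I_j|)_+$, where $m=2$. The exponent of $W_*$ is the case $m=1$, $\lambda=0$. We show that in both cases the value is $\min\{m(1-\lambda-a)_+,\,(M-1)a\}$.

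Fix $u$. Taking $j$ to minimize $u_j$, and $t=u_j$, gives at most $m(1-\lambda-a)_+$. Taking $j=1$ and $t=u_1$ gives at most $(M-1)a$.

Conversely, let $u=(1,0,\ldots,0)$. For $t\geq a$ we have $S(t)=(M-1)a$. For $t<a$ we must have $j\neq1$, and the value is $(M-1)t+m(1-\lambda-t-a)_+$. This is at least $m(1-\lambda-a)_+$, because $M-1\geq m$.
\end{proof}

Now take $s=\eps^{2/(M+1)}$. Then
\begin{equation}
\label{eq:square}
W_*\asymp\eps^{-\frac{M-1}{M+1}},\qquad W_\ell\asymp\frac{W_*^2}{\ell}\quad\text{for }1\leq\ell\leq s/\eps.
\end{equation}
By theorem \ref{thm:main}, a bounded $\ell$ squares the optimal cost, up to logarithms. No annealing schedule, swapping scheme or stable step size repairs this. For $M=4$, the optimum has exponent $3/5$, the condition number $\kappa$ has exponent $1$, and a bounded $\ell$ has exponent at least $6/5$. The last exponent tends to two as $M$ grows. Squaring is the largest loss that a bounded $\ell$ can force, since $B\leq1$ implies $W_\ell\leq\ell\,W_*^2$ for every spectrum.

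The counterexample survives two changes that bring it closer to \cite{Langmore21}. First, efficiency there is measured on coordinates. Suppose all $\ell h_r\leq\sqrt2$, as \eqref{eq:heuristic} prescribes when $\gamma\geq1/4$ and $h_r\leq h_R$. Then lemma \ref{lem:count} gives the same lower bound for the coordinate $x_N$.

Second, a high $T_R$ is motivated there by multi-modality. The box behind \eqref{eq:square} has $U_1=\infty$, so section \ref{sec:box} uses the first coordinate only through the restriction $h_r\leq2s_1(T_r)$. If that restriction is kept, the lower bound is unchanged when the likelihood of $x_1$ is replaced by the bi-modal factor of \cite[section 2.2]{Langmore21}.

\subsection{A choice that does not depend on the spectrum}

The best $\ell$ depends on intermediate scales, which the hottest replica does not reveal. The law $\nu_*$ of theorem \ref{thm:main}(c) removes the need to know them. It spends equal effort on each dyadic trajectory length, in the manner of the universal restart strategy of \cite{Luby}. Its mean is $O(L)$, and one draw serves all replicas, as the batched implementation of \cite{Langmore21} requires.

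The guarantee for $\nu_*$ is proved for the lazy sampler of section \ref{sec:upper}, not for deterministic even-odd swaps. Its logarithmic factors are large and depend on $N$. The lower bounds do cover deterministic even-odd swaps. They do not cover mass matrices fitted to $A$, partial momentum refreshment, or estimators that reweight the hot replicas.

\appendix

\section{Supporting lemmas}

\subsection{Total length of a family of intervals}

\begin{lemma}
\label{lem:intervals}
Let $\delta>0$, and take at most $M-1$ nonempty intervals $I_j=[u_j,a_j)\subset[0,1]$. Let $n(t)$ be the number containing $t$, and put $F(t)=\delta+\int_0^tn$ for $t\geq0$. If $a_j\leq F(u_j)$ for all $j$, then $\delta+\sum_j|I_j|\leq\delta\,G_M$.
\end{lemma}

\begin{proof}
The map $F$ is continuous, nondecreasing and bounded. Its iterates $F^i(0)$ therefore increase to a fixed point $\tau$. An interval with $u_j\leq\tau$ has $a_j\leq\tau$. If some interval started after $\tau$, the earliest such would have $a_j\leq F(u_j)=F(\tau)=\tau<u_j$, which is impossible. So all intervals lie in $[0,\tau]$, and $\tau=F(\tau)=\delta+\sum_j|I_j|$.

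The map $F$ is piecewise linear with right derivative $n$, and $F(0)=\delta$. By the chain rule,
\[
\tau=\sum_{i\geq0}\big(F^i(\delta)-F^i(0)\big)=\int_0^\delta\ \sum_{i\geq0}\ \prod_{l<i}n\big(F^l(x)\big)\dd x.
\]
For $x\in[0,\delta]$, the orbit $F^l(x)$ is nondecreasing in $l$. If $F^l(x)\in I_j$, then $F^{l+1}(x)\geq F(u_j)\geq a_j$. Each interval is thus visited at most once, so $\sum_ln(F^l(x))\leq M-1$. By the definition of $G_M$, the integrand is at most $G_M$.
\end{proof}

\subsection{Joining exits into a path}
\label{app:connect}

Successive exits may require the temperature to fall as well as rise, and lowering it may require undoing earlier moves. The next lemma shows that this loses no capacity. We use $\vee$ and $\wedge$ for coordinatewise maximum and minimum. Note that $B(u,t)$ is nondecreasing in $u$, is nonincreasing in $t$, and depends on $u$ only through $u\wedge t$.

\begin{lemma}
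\label{lem:connect}
Suppose \eqref{eq:exit} holds with $\tau\leq1$. Then every node $(t\one,t)$ is joined to $(R\one,R)$ by edges of capacity at least $\tau$.
\end{lemma}

\begin{proof}
Write $\sim$ for being so joined. By \eqref{eq:exit}, there is a sequence $u^0=\one$, $u^{i+1}=u^i+e_{j_i}$, ending at $R\one$, and there are levels $t_i>u^i_{j_i}$ with $B(u^i,t_i)\,\psi_{j_i}(u^i_{j_i},t_i)\geq\tau$. We prove the following by induction on $i$.
\begin{quote}
$(H_i)$ If $(v,t)$ is a node with $v\geq u^i\wedge t$, and $t'\geq t$ satisfies $B(v\vee u^i,t')\geq\tau$, then $(v,t)\sim(v\vee(u^i\wedge t'),\,t')$.
\end{quote}
For the last $i$, taking $v=t\one$ and $t'=R$ gives the lemma. Statement $(H_0)$ follows by raising the level from $t$ to $t'$.

Assume $(H_i)$, and abbreviate $u=u^i$, $u^+=u^{i+1}$, $j=j_i$. Let $v,t,t'$ satisfy the hypotheses of $(H_{i+1})$. For $k\geq t$, put $v[k]:=v\vee(u^+\wedge k)$. We must show $(v,t)\sim(v[t'],t')$.

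If $v_j>u_j$ or $t'\leq u_j$, then $v[t']=v\vee(u\wedge t')$. In that case $B(v\vee u,t')=B(v\vee u^+,t')$, and $(H_i)$ applies.

Otherwise $v_j\leq u_j<t'$. Since $v_j\geq\min\{u_j+1,t\}$, we have $t\leq u_j<t_i$. As $B(v\vee u,t_i)\geq B(u,t_i)\geq\tau$, statement $(H_i)$ gives
\[
(v,t)\sim(v\vee(u\wedge t_i),\,t_i).
\]
The $j$th entry of this node is $u_j$. The edge that raises it has capacity at least $B(u,t_i)\psi_j(u_j,t_i)\geq\tau$, and leads to $(v[t_i],t_i)$.

Finally let $k=\min\{t_i,t'\}>u_j$. The node $(v[k],k)$ satisfies $v[k]\geq u\wedge k$ and $v[k]\vee u=v\vee u^+$. For both $t''=t_i$ and $t''=t'$, we have $B(v\vee u^+,t'')\geq\tau$ and $v[k]\vee(u\wedge t'')=v[t'']$. Two more applications of $(H_i)$ give
\[
(v[t_i],t_i)\sim(v[k],k)\sim(v[t'],t').\qedhere
\]
\end{proof}

\subsection{Density ratios}
\label{app:ratio}

\begin{lemma}
\label{lem:ratio}
Each pair $P,P'$ in the proof of \eqref{eq:nash} satisfies $\int(\mathrm dP/\mathrm dP')^{q-1}\dd P\leq C^q$.
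\end{lemma}

\begin{proof}
\emph{The other replicas.} Let $\varphi(\beta):=\log\E\,e^{-\beta V(X)}$, with $X$ drawn from the prior. For $0<\beta\leq2$,
\[
\beta^2\varphi''(\beta)=\sum_{j\leq M}\left[\frac{\beta^2\alpha_j^4}{2(\sigma^2+\beta\alpha_j^2)^2}+\frac{\beta^2y_j^2\sigma^2\alpha_j^2}{(\sigma^2+\beta\alpha_j^2)^3}\right]\leq\frac{M(1+\eta^2)}2.
\]
Let $t,t'$ be adjacent levels, with inverse temperatures $\beta,\beta'$. Then $|\beta-\beta'|\leq1.1\beta/q^2$, and
\[
\log\int\pi_t^q\,\pi_{t'}^{1-q}=\varphi\big(\beta+(q-1)(\beta-\beta')\big)-q\varphi(\beta)+(q-1)\varphi(\beta').
\]
All arguments lie in $[3\beta/4,5\beta/4]$. Expanding about $\beta$, the constant and linear terms cancel, so the right side is at most $C/q^2$. The products $\Pi_k$ and $\Pi_t$ have $2q^3$ factors, and corresponding factors are equal or adjacent. Hence
\begin{equation}
\label{eq:renyi}
\int(\Pi_k/\Pi_t)^{q-1}\dd\Pi_k\leq C^q\qquad\text{for all }k,t.
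\end{equation}

\emph{Swaps.} For the swap $(t,t+1)$, the densities are
\[
P=\min\{\pi_t(x),\pi_{t+1}(x)\}\,\Pi_k(\zeta),\qquad P'=\min\{\pi_t(x)\Pi_t(\zeta),\ \pi_{t+1}(x)\Pi_{t+1}(\zeta)\}.
\]
Their ratio is at most $\max\{\Pi_k/\Pi_t,\Pi_k/\Pi_{t+1}\}$, and \eqref{eq:renyi} applies.

\emph{HMC updates.} Under $P$, we have $\zeta\sim\Pi_k$ and, independently, $x\sim\pi_t$ with ideal update $x'$. Under $P'$, we have $\zeta\sim\Pi_t$, and $x'$ is the leapfrog proposal weighted by $\acc$. Condition on $(h,\ell)$. Almost surely all $c_j^2<1$, and $h^2/(4s_j(t)^2)\leq1/(4q)$.

By \eqref{eq:cd}, the two proposals have the same mean. In each coordinate, the leapfrog variance is larger by a factor at most $(1-1/(4q))^{-1}$. The ideal density is therefore at most $C$ times the leapfrog density. Bounding $1/\acc$ by \eqref{eq:leapfrog},
\[
\frac{\mathrm dP}{\mathrm dP'}\leq C\,\frac{\Pi_k(\zeta)}{\Pi_t(\zeta)}\,\exp\Big\{\frac1{8q}\sum_{j\leq N}\frac{(x_j'-\mu_j(t))^2}{s_j(t)^2}\Big\}.
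\]
Under $P$, the point $x'$ has law $\pi_t$ and is independent of $\zeta$. The $(q-1)$th moment of the exponential is thus at most $(4/3)^{N/2}$, and \eqref{eq:renyi} completes the proof.
\end{proof}

\end{document}
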